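# The Price of Breadth: Optimal Learning of Non-Hallucinating Generative Models without Mode Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can avoid hallucination by saying very little. We determine how much truthful data is needed to avoid both hallucination and this loss of breadth. A learner is given an arbitrary base model and samples from an arbitrary distribution over an unknown facts set in a class $\mathcal C$. It must filter the base model so that the result hallucinates at rate at most $\epsilon$, while rejecting at most a fraction $\gamma$ of the data distribution. For every non-trivial class, we prove that the sample complexity at confidence $1-\delta$ is

$$\Theta\left(\frac{\mathsf{VC}(\mathcal C^{\cap\lceil 1/\epsilon\rceil})+\log(1/\delta)}{\gamma}\right),$$

where $\mathcal C^{\cap k}$ is the class of $k$-fold intersections and the constants are universal. The learner uses no negative examples, and the bound does not depend on how rarely the base model is correct. The lower bound holds even for learners that output arbitrary distributions. We also give an oracle-efficient algorithm with the optimal sample size, and extensions to prompts, arbitrary decoders and noisy data.

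## 1 Introduction

A useful generative model should rarely say anything false, and it should be able to produce most of what a truthful source would produce. Failures of the first kind are *hallucinations*, and failures of the second kind are *mode collapse*. Either one is easy to avoid alone. Avoiding both is hard because training data show only what is true.

Wu, Grama and Szpankowski (2024) gave a distribution-free framework for hallucination. They showed that if the facts come from a class of finite VC-dimension, one can learn a non-hallucinating model that is as informative as the data source, for example in entropy. Their bounds are for worst-case classes, and they asked for characterizations of individual classes and for efficient algorithms. There is also a more basic gap: a model can meet their information requirement and still collapse onto a single fact (Example 1). We replace that requirement by coverage of the data distribution, and solve the resulting problem for every class.

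The setup is as follows. Let $\mathcal X$ be a countable instance space, such as the set of all sentences. An unknown *facts set* $\mathcal T$ belongs to a known class $\mathcal C\subset 2^{\mathcal X}$. The *hallucination rate* of a distribution $p$ is

$$\mathsf{hall}(p,\mathcal T)=p[\mathcal X\setminus\mathcal T].$$

The learner sees i.i.d. samples from an unknown *demonstrator* $q$ that is *faithful*, meaning $q[\mathcal T]=1$. It also knows a *base model* $\mu$, a distribution whose support contains that of $q$. This could be a pretrained language model, or the uniform distribution over strings of a given length. No other relation between $\mu$, $q$ and $\mathcal T$ is assumed.

The learner outputs a *filter* $A\subset\mathcal X$ and generates from $\mu_A:=\mu[\,\cdot\mid A]$. Its *collapse rate* is

$$\mathsf{coll}(A,q)=q[\mathcal X\setminus A].$$

Our question is:

> *For a given class, how many truthful examples are needed to make the hallucination rate at most $\epsilon$ and the collapse rate at most $\gamma$?*

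**Relative versus additive error.** The condition $\mathsf{hall}(\mu_A,\mathcal T)\le\epsilon$ says that $\mu[A\setminus\mathcal T]\le\epsilon\,\mu[A]$. Facts may be exponentially rare under $\mu$, so the additive guarantee $\mu[A\setminus\mathcal T]\le\epsilon$ of a classifier says nothing about it. Moreover, each change to the filter changes the distribution on which the filter is tested.

Let $\mathcal C^{\cap k}=\{T_1\cap\dots\cap T_k:T_i\in\mathcal C\}$ and $D_k=\mathsf{VC}(\mathcal C^{\cap k})$. Our contributions are the following.

- **A tight characterization for every class.** The sample complexity is $\Theta((D_{\lceil1/\epsilon\rceil}+\log(1/\delta))/\gamma)$ (Theorems 1 and 2). The hallucination guarantee of our learner holds on every sample, so $\delta$ concerns only coverage.
- **The optimal sample size is attainable with standard types of oracles.** Polynomially many calls to a one-sided risk minimizer and a constrained sampler suffice (Theorem 3).
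- **Prompts and arbitrary decoders are covered.** With prompts from an unknown distribution, the same rate holds in expectation. An extra factor $\log(1/\gamma)$ handles any known rule for choosing among accepted answers (Theorem 4). Appendix A treats data that contain errors.

**Interpretation.** For a class of VC-dimension $d$, a sample of size $n$ achieves

$$(\text{hallucination rate})\times(\text{collapse rate})=\tilde O(d/n).$$

Unless the sequence $D_k$ is bounded, this product cannot be of smaller order than $1/n$. Hallucination and mode collapse can therefore be driven to zero together, at a price that we identify. Validity feedback is not needed for this, but it replaces the cost $\tilde O(d/(\epsilon\gamma))$ by $O(d/\epsilon+d/\gamma)$ (Corollary 2).

### 1.1 Related work

Kalai and Vempala (2024) showed that calibration forces hallucination on arbitrary facts. Kleinberg and Mullainathan (2024) raised the tension between validity and breadth for generation in the limit. Kalavasis, Mehrotra and Velegkas (2025) proved that, for a broad family of generators, the exact versions of the two goals are usually incompatible. Learning from positive examples with no false positives is classical and is governed by the intersection closure of the class (Natarajan, 1987; Kivinen, 1995). Our formula interpolates between that theory, at $\epsilon=0$, and ordinary VC theory, at constant $\epsilon$.

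Two lines of work are closest. The first obtains *relative* error when the demonstrator is *uniform on the facts set* (De, Diakonikolas and Servedio, 2015; Cohen et al., 2024; Kalavasis, Li and Zampetakis, 2026). Statistically, a smallest consistent concept suffices there. The second handles distribution shift with *additive* error, by combining about $1/\epsilon$ consistent hypotheses (Goldwasser et al., 2020; Lee, Mehrotra and Zampetakis, 2026). Its bounds are in terms of $d$, and include a worst-case lower bound. For our problem, any learner that outputs an intersection of concepts can need $2^{\Omega(d)}$ samples (Example 2). To our knowledge, both the relative guarantee for arbitrary demonstrators, free of the domain size, and the characterization for every class are new.

Hanneke et al. (2018) avoid invalid outputs using validity queries. Joshi et al. (2025) and Hanneke et al. (2026) learn to give one correct answer per prompt, without a coverage requirement. The latter use the observation that a demonstrator on an intersection is faithful to each of its members, which also underlies our lower bound.

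Several of our tools adapt known ideas. Lemma 1 resembles the minimax proof of the hard-core lemma (Impagliazzo, 1995), and Theorem 3 uses capped weights as in Domingo and Watanabe (2000). Lemma 3 adapts the conditioning argument of Simon (2015) and Hanneke (2016). The greedy step of Lemma 4 comes from the additive results above. Lemma 5 uses the stable compression argument of Bousquet et al. (2020). Theorem 4 uses a transductive minimax step, in the spirit of Kalai and Kanade (2021), and the level-set argument of Aden-Ali et al. (2024).

## 2 Preliminaries

**Definition 1.** The sample complexity $n_{\mathcal C}(\epsilon,\gamma,\delta)$ is the least $n$ for which some learner has the following property. For every base model $\mu$, every $\mathcal T\in\mathcal C$ and every faithful $q$ supported within the support of $\mu$, given $\mu$ and $n$ samples from $q$, with probability at least $1-\delta$ it outputs $A$ with

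$$\mathsf{hall}(\mu_A,\mathcal T)\le\epsilon\qquad\text{and}\qquad\mathsf{coll}(A,q)\le\gamma.\tag{1}$$

We call $\mathcal C$ *non-trivial* if two distinct concepts intersect. Otherwise one sample identifies $\mathcal T$. We write $d=D_1=\mathsf{VC}(\mathcal C)$.

On most of the data, a filter satisfying (1) does almost as well as a perfect verifier, which would generate from $\mu_{\mathcal T}$.

**Fact 1.** *If (1) holds, then $\mu_A[x]\ge\max\{\mu[x],(1-\epsilon)\mu_{\mathcal T}[x]\}$ for all $x\in A$. Moreover, $\|\mu_A-q\|_{\mathsf{TV}}\le\|\mu-q\|_{\mathsf{TV}}+\gamma$.*

*Proof.* The first claim follows from $\mu[A]\le 1$ and $(1-\epsilon)\mu[A]\le\mu[A\cap\mathcal T]\le\mu[\mathcal T]$. For the second, $\sum_x(q[x]-\mu_A[x])_+\le\sum_{x\in A}(q[x]-\mu[x])_++\gamma$. ∎

We use three standard results about a class $\mathcal H$ of VC-dimension at most $D$, where $D\ge1$. Throughout, $c$ denotes a universal constant that may change from line to line.

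- **(V1)** $\mathsf{VC}(\mathcal H^{\cap m})\le2Dm\log_2(3m)$ (Blumer et al., 1989). Hence $D_k=O(dk\log(2k))$, and $D_{mk}=O(D_k)$ for constant $m$.
- **(V2)** Given at least $c(D\log(2/\beta)+\log(1/\delta))/\beta$ samples from $q$, with probability at least $1-\delta$ every $h\in\mathcal H$ containing them has $q[h]\ge1-\beta$ (Blumer et al., 1989).
- **(V3)** For summable weights $v_x$ and independent uniform signs $\sigma_x$, we have $\mathbb E\sup_{h\in\mathcal H}|\sum_{x\in h}\sigma_xv_x|\le c\sqrt D\,\|v\|_2$. This is the chaining bound for VC classes (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).

In the upper bounds we take $\mathcal C$ to be closed in the product topology of $\{0,1\}^{\mathcal X}$. Passing to the closure preserves all traces on finite sets, and so preserves every $D_k$. The *version space* $V(S)=\{T\in\mathcal C:S\subset T\}$ of a sample $S$ is then compact. Distributions on it are Borel probability measures.

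## 3 Impossibility Results

We first show that matching the demonstrator in entropy or in out-of-sample mass does not prevent collapse.

**Example 1.** Let $\mathcal C=\{\mathcal T\}$ with $|\mathcal T|=N$, and let $\mathcal X$ be finite with $|\mathcal X|\ge N^{1/\epsilon}$. For a training point $x_1$, the model $(1-\epsilon)\delta_{x_1}+\epsilon\,\mathsf{Uni}(\mathcal X)$ hallucinates at rate at most $\epsilon$. Its entropy is at least $\epsilon\log|\mathcal X|\ge\log N$, and hence at least that of any faithful demonstrator. Yet all other facts together receive mass at most $\epsilon N/|\mathcal X|$. Likewise, a point mass on one unseen fact maximizes out-of-sample mass.

Next, intersections of concepts make poor filters.

**Example 2.** Let $\mu$ be uniform on $\{0,1\}^N$, and let $\mathcal C$ consist of the sets $T_j=\{x:x_j=1\}$, so that $d\le\log_2N$. Choose $\mathcal T=T_i$ at random. Let $q$ be uniform on the vectors in $T_i$ with exactly one zero.

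The filter $\bigcap_{j\in I}T_j$ hallucinates at rate $1/2$ unless $i\in I$. Its collapse rate exceeds $\gamma$ unless $|I|\le\gamma N+1$. After $N/2$ samples, $i$ is still uniform over at least $N/2$ indices. So for $\epsilon<1/2$, such a filter succeeds with probability at most $2\gamma+2/N$.

In contrast, for $N\ge1/\epsilon$, let $A$ be the set of vectors with at most $\epsilon N$ zeros. Then $q[A]=1$, and $\mathsf{hall}(\mu_A,T_i)\le\epsilon$ by symmetry. This filter takes a *vote* among the concepts, as our learner will.

Intersections nevertheless determine the sample complexity. The following lower bound allows any output distribution. It asks only that the likelihood of most data be at least half of what it was under $\mu$. By Fact 1, it applies to Definition 1.

**Theorem 1.** *Let $\mathcal C$ be non-trivial, $\epsilon\le1/32$ and $\gamma,\delta\le1/8$. Suppose that a possibly randomized learner, given $\mu$ and $n$ samples, outputs a distribution $p$. Suppose that for all $(\mu,\mathcal T,q)$ as in Definition 1, with probability at least $1-\delta$,*

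$$\mathsf{hall}(p,\mathcal T)\le\epsilon\qquad\text{and}\qquad\Pr_{x\sim q}\big[p[x]<\mu[x]/2\big]\le\gamma.$$

*Then $n=\Omega\big((D_{\lceil1/\epsilon\rceil}+\log(1/\delta))/\gamma\big)$.*

*Proof.* Let $\ell=\lfloor1/(32\epsilon)\rfloor$, and let $N\ge2$ be any even number with $N+1\le D_\ell$. Take a set $\{x_0\}\cup B$ of $N+1$ points shattered by $\mathcal C^{\cap\ell}$, and let $\mu$ be uniform on it. For $Y\subset B$ of size $N/2$, put

$$q_Y=(1-8\gamma)\delta_{x_0}+8\gamma\,\mathsf{Uni}(B\setminus Y).$$

Run the learner on $q_Y$, and let $A=\{x\in B:p[x]\ge\mu[x]/2\}$.

Fix $Y$. By shattering, there are $T_1,\dots,T_\ell\in\mathcal C$ that all contain $\{x_0\}\cup(B\setminus Y)$, and a partition $Y=Y_1\cup\dots\cup Y_\ell$ with $Y_i\cap T_i=\emptyset$. The demonstrator $q_Y$ is faithful to every $T_i$, so the guarantee applies to each of them. If $\mathsf{hall}(p,T_i)\le\epsilon$, then $|A\cap Y_i|\le2\epsilon(N+1)\le4\epsilon N$. Therefore

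$$\mathbb E|A\cap Y|\le\sum_{i=1}^\ell\big(4\epsilon N+\delta|Y_i|\big)\le\frac{3N}{16}.\tag{2}$$

When the coverage guarantee holds, $A$ misses at most $N/16$ points of $B\setminus Y$. Hence

$$\mathbb E|A\setminus Y|\ge\frac N2-\frac N{16}-\frac{\delta N}2\ge\frac{3N}8.\tag{3}$$

Now draw $Y$ uniformly, and let $O$ be the set of sampled points in $B$. Given the sample and the learner's coins, $Y$ is uniform among the subsets of $B\setminus O$ of size $N/2$. Each point of $B\setminus O$ thus lies in $Y$ with conditional probability at least $1/2$. By (3),

$$\mathbb E|A\cap Y|\ge\mathbb E|A\setminus(Y\cup O)|\ge\frac{3N}8-8\gamma n.$$

Together with (2), this gives $n\ge3N/(128\gamma)$. So $n\ge3(D_\ell-2)/(128\gamma)$, and no finite $n$ suffices if $D_\ell=\infty$.

For the confidence term, non-triviality gives concepts $T_0,T_1$ and points $x_0\in T_0\cap T_1$ and $x_1\in T_1\setminus T_0$. Let $\mu$ be uniform on $\{x_0,x_1\}$. On a sample consisting only of $x_0$, the guarantee for $(T_0,\delta_{x_0})$ forces $p[x_1]\le\epsilon<1/4$ with probability at least $1-\delta$. Such an output fails for $T_1$ and $q=(1-2\gamma)\delta_{x_0}+2\gamma\delta_{x_1}$. Thus $(1-2\gamma)^n(1-\delta)\le\delta$, which gives $n\ge\ln(1/(2\delta))/(4\gamma)$.

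Finally, $\lceil1/\epsilon\rceil\le64\ell$, so $D_{\lceil1/\epsilon\rceil}=O(D_\ell)$ by (V1). The two bounds together prove the theorem. ∎

## 4 Non-Hallucinating Learning via Voting Filters

For a distribution $\alpha$ over concepts and $\theta\in(0,1)$, define the *vote against $x$* and the associated filter by

$$f_\alpha(x)=\Pr_{T\sim\alpha}[x\notin T],\qquad H(\alpha,\theta)=\{x:f_\alpha(x)<\theta\}.$$

Any vote among consistent concepts will have good coverage. This leaves us free to choose $\alpha$ so as to control hallucination.

### 4.1 The unprompted case

**Theorem 2.** *Let $1\le d<\infty$ and $\epsilon,\gamma,\delta\in(0,1/2]$. There is a deterministic learner that uses*

$$n=O\big((D_{\lceil1/\epsilon\rceil}+\log(1/\delta))/\gamma\big)$$

*samples and outputs $A$ with the following properties, for all $(\mu,\mathcal T,q)$ as in Definition 1:*

1. *Always, $\mathsf{hall}(\mu_A,T)\le\epsilon$ for every $T\in\mathcal C$ containing the sample, including $\mathcal T$.*
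2. *With probability at least $1-\delta$, $\mathsf{coll}(A,q)\le\gamma$.*

The proof uses five lemmas. The first obtains relative error for a *soft* filter $a:\mathcal X\to[0,1]$. For a finite measure $\nu$, we write $a\nu$ for the measure with masses $a(x)\nu[x]$.

**Lemma 1 (Equilibrium).** *Let $V\subset2^{\mathcal X}$ be non-empty and compact, let $\nu$ be a finite measure, and let $\theta\in(0,1)$. There are a distribution $\alpha$ on $V$ and a soft filter $a$ such that:*

1. *$(a\nu)[\mathcal X\setminus T]\le\theta\,(a\nu)[\mathcal X]$ for every $T\in V$.*
2. *$a(x)=1$ for every $x\in H(\alpha,\theta)$ with $\nu[x]>0$.*

*Proof.* Consider the payoff

$$g(a,\alpha)=\sum_x\nu[x]\,a(x)\,(\theta-f_\alpha(x)).$$

Both strategy sets are convex and compact, in the product and weak topologies respectively. Each set $\{T:x\notin T\}$ is clopen and the sum converges uniformly, so $g$ is continuous. It is affine in each argument. The minimax theorem (Sion, 1958) gives $(a,\alpha)$ with

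$$g(a',\alpha)\le g(a,\alpha)\le g(a,\alpha')\qquad\text{for all }a',\alpha'.$$

Taking $a'=0$ and $\alpha'=\delta_T$ gives $g(a,\delta_T)\ge0$, which is the first claim. The second holds because $a$ maximizes $g(\cdot,\alpha)$. ∎

The next lemma connects votes to intersections.

**Lemma 2 (Covering).** *Let $\alpha$ be a distribution on $V$, let $r\ge1/\theta$ be an integer, and let $\rho$ be a finite measure. There are $T_1,\dots,T_r\in V$ with*

$$\rho[\mathcal X\setminus H(\alpha,\theta)]\le2\rho[\mathcal X\setminus(T_1\cap\dots\cap T_r)].$$

*Proof.* Draw the $T_i$ independently from $\alpha$. A point outside $H(\alpha,\theta)$ is outside their intersection with probability at least $1-(1-\theta)^r>1/2$. Take expectations. ∎

Lemma 2 and (V2) already bound the collapse rate, but lose a factor $\log(1/\gamma)$. We remove it by taking a union of filters with geometrically decreasing thresholds.

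**Lemma 3 (Cascade).** *Let $k\ge1$, $D=D_k$ and $\theta_j=2^{-j-2}/k$. There are $J$ with $4^J\le8/\gamma$, and sample sizes $n_1,\dots,n_J$ with sum $O((D+\log(1/\delta))/\gamma)$, for which the following holds. For $j=J,\dots,1$ in this order, draw a fresh sample $S_j$ of size $n_j$, and then choose any distribution $\alpha_j$ on $V(S_j)$. With probability at least $1-\delta/2$,*

$$q\Big[\bigcup_jH(\alpha_j,\theta_j)\Big]\ge1-\gamma/2.$$

*Proof.* Let $u_j=4^{j-1}\gamma/2$, and let $J$ be the least integer with $u_{J+1}\ge1$. Put

$$m_j=\lceil cj2^j(D+\log(1/\delta))\rceil,\qquad n_j=\lceil2m_j/u_j\rceil.$$

The bound on the total size follows from $u_j<1$ for $j\le J$ and from $\sum_jj2^{-j}<\infty$.

Let $E_j$ be the set of points outside $H(\alpha_i,\theta_i)$ for all $i\ge j$, with $E_{J+1}=\mathcal X$. We show by downward induction that $q[E_j]\le u_j$, where stage $j$ fails with probability at most $\delta2^{-j-1}$.

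Condition on the earlier stages, and assume that $q[E_{j+1}]\le4u_j$. We may also assume that $q[E_{j+1}]>u_j$, since $E_j\subset E_{j+1}$. Let $q'=q[\,\cdot\mid E_{j+1}]$.

By the Chernoff bound, $S_j$ has at least $m_j$ points in $E_{j+1}$, except with probability $e^{-m_j/4}\le\delta2^{-j-2}$. Given their number, these points are i.i.d. from $q'$. By (V2), except with further probability $\delta2^{-j-2}$, every $h\in\mathcal C^{\cap k}$ containing $S_j$ has $q'[\mathcal X\setminus h]\le2^{-j-5}$.

Apply Lemma 2 with $r=2^{j+2}k$, and split the $r$ concepts into groups of $k$. This gives

$$q'[\mathcal X\setminus H(\alpha_j,\theta_j)]\le2\cdot2^{j+2}\cdot2^{-j-5}=\tfrac14.$$

So $q[E_j]\le u_j$. The failure probabilities sum to at most $\delta/2$, and $u_1=\gamma/2$. ∎

It remains to turn a soft filter into a set. This can be done when no single point is too heavy.

**Lemma 4 (Rounding).** *There is a universal constant $c_1\ge2$ with the following property. Let $V\subset\mathcal C$ and $D=D_k$. Let $\nu$ be a finite measure with all point masses at most $M$, let $a$ be a soft filter, and put $w=(a\nu)[\mathcal X]$. Suppose that $w\ge c_1DM>0$, and that $(a\nu)[\mathcal X\setminus T]\le w/(4k)$ for all $T\in V$. Then some subset $B$ of the support of $\nu$ satisfies*

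$$\nu[B]\ge w/2\qquad\text{and}\qquad\nu[B\setminus T]\le w/k\quad\text{for all }T\in V.$$

*Proof.* Include each point $x$ of the support in $B_0$ independently with probability $a(x)$. Let $\mathcal G$ consist of $\mathcal X$ and the complements of the members of $\mathcal C^{\cap k}$. Its VC-dimension is at most $D+1$. By symmetrization, (V3) and Jensen's inequality,

$$\mathbb E\sup_{G\in\mathcal G}\big|\nu[B_0\cap G]-(a\nu)[G]\big|\le c\Big(D\sum_xa(x)\nu[x]^2\Big)^{1/2}\le c\sqrt{DMw}\le\frac w8,$$

provided $c_1$ is large enough. Fix $B_0$ for which the supremum is at most $w/8$. Then $\nu[B_0]\ge7w/8$. Also, intersecting $B_0$ with at most $k$ members of $V$ removes mass at most $w/4+w/8=3w/8$.

Start from $B=B_0$. While some $T\in V$ has $\nu[B\setminus T]>w/k$, replace $B$ by $B\cap T$. Since $k$ steps would remove more than $w$, the process stops in fewer than $k$ steps. At that point $\nu[B]\ge7w/8-3w/8=w/2$. ∎

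We handle heavy points by memorizing a few of them. Enumerate the support of $\mu$ in order of non-increasing mass. For a sample $S$, let $W(S)$ be its first $D$ distinct points in this order, or all of them if there are fewer. If $|W(S)|=D$, let $L(S)$ be the set of points that come after all of $W(S)$. Otherwise let $L(S)=\emptyset$.

**Lemma 5 (Heavy points).** *For a sample $S$ of size $O((D+\log(1/\delta))/\gamma)$, with probability at least $1-\delta/2$ we have $q[W(S)\cup L(S)]\ge1-\gamma/2$.*

*Proof.* Let $S$ consist of $2D$ blocks of size $m=\lceil2(D\ln4+\ln(2/\delta))/(\gamma D)\rceil$. Some $D$ blocks together contain $W(S)$. These blocks alone yield the same sets $W$ and $L$, and $W\cup L$ contains all of $S$.

For a fixed choice of $D$ blocks, the probability that their set $W\cup L$ has $q$-mass below $1-\gamma/2$ and contains the other $Dm$ points is at most $e^{-\gamma Dm/2}$. A union bound over at most $4^D$ choices finishes the proof. ∎

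*Proof of Theorem 2.* Let $k=\lceil2c_1\rceil\lceil1/\epsilon\rceil$ and $D=D_k$. By (V1), $D=O(D_{\lceil1/\epsilon\rceil})$. The learner proceeds as follows.

1. Draw $S_0$ as in Lemma 5. Put $W=W(S_0)$, $L=L(S_0)$ and $M=\min_{x\in W}\mu[x]$. Let $\nu$ be the unnormalized restriction of $\mu$ to $L$.
2. Draw $S_J,\dots,S_1$ as in Lemma 3. Obtain $(\alpha_j,a_j)$ by applying Lemma 1 to $V(S_j)$, $\nu$ and $\theta_j$.
3. Put $a=\max_ja_j$, $w=(a\nu)[\mathcal X]$ and $H=L\cap\bigcup_jH(\alpha_j,\theta_j)$. Let $V$ be the version space of all the samples.
4. If $w\ge c_1DM$, obtain $B$ from Lemma 4. Otherwise let $B=\emptyset$. Output $A=W\cup H\cup B$.

Lemma 4 is applicable in step 4. Indeed, the point masses of $\nu$ are at most $M$, and every $T\in V$ satisfies

$$(a\nu)[\mathcal X\setminus T]\le\sum_j\theta_j\,(a_j\nu)[\mathcal X]\le\frac w{4k}.\tag{4}$$

*Coverage.* A point outside $A$ is either outside $W\cup L$ or outside every $H(\alpha_j,\theta_j)$. Lemmas 5 and 3 give the second claim and the sample size.

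*Hallucination.* Let $T\in V$. We have $W\subset T$, and $a=1$ on $H$. By (4) and Lemma 4,

$$\mu[A\setminus T]\le\frac w{4k}+\frac wk\le\frac{2w}k.$$

If $w=0$ we are done, because $\mu[A]\ge\mu[W]>0$. Otherwise $L\neq\emptyset$, so $|W|=D$. If $w\ge c_1DM$, then $\mu[A]\ge\nu[B]\ge w/2$. If not, then $\mu[A]\ge\mu[W]\ge DM>w/c_1$. In both cases $\mathsf{hall}(\mu_A,T)\le2c_1/k\le\epsilon$. ∎

**Corollary 1 (Characterization).** *For every non-trivial class, all $\epsilon\le1/32$ and all $\gamma,\delta\le1/8$,*

$$n_{\mathcal C}(\epsilon,\gamma,\delta)=\Theta\left(\frac{D_{\lceil1/\epsilon\rceil}+\log(1/\delta)}\gamma\right)$$

*with universal constants. For fixed $\delta$, with $D_\infty=\sup_kD_k$, exactly one of the following holds.*

1. *$D_\infty<\infty$, and $n_{\mathcal C}=O(D_\infty/\gamma)$ however small $\epsilon$ is.*
2. *$d<\infty=D_\infty$, and $n_{\mathcal C}$ lies between $\Omega(1/(\epsilon\gamma))$ and $O(d\log(1/\epsilon)/(\epsilon\gamma))$.*
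3. *$d=\infty$, and $n_{\mathcal C}=\infty$.*

*Proof.* The formula combines Theorems 1 and 2. In view of (V1), it remains to show that $D_\infty=\infty$ implies $D_k\ge k$. Take $k$ points shattered by finite intersections. Some concept contains all of them, and for each point some concept misses that point and contains the others. Intersections of at most $k$ of these concepts shatter the $k$ points. ∎

The logarithm in case 2 can be necessary. For halfspaces in $\mathbb Q^m$ with $m\ge4$, we have $D_k=\Theta(mk\log k)$ for $k\ge2$ (Csikós, Mustafa and Kupavskii, 2019). Their sample complexity is therefore $\Theta(m\log(1/\epsilon)/(\epsilon\gamma))$.

We can also quantify the benefit of feedback. A *validity query* asks whether a given point lies in $\mathcal T$.

**Corollary 2.** *Guarantee (1) can be achieved with probability $1-\delta$ from $O((d+\log(1/\delta))/\gamma)$ samples and $O((d+\log(1/\delta))/\epsilon)$ validity queries, however small $\mu[\mathcal T]$ is.*

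*Proof.* Use Theorem 2 to find $A_0$ with hallucination rate at most $1/2$ and collapse rate at most $\gamma/2$. Let $p_0=\mu_{A_0}$. The learner of Hanneke (2016) attains classification error $\beta$ from $O((d+\log(1/\delta))/\beta)$ labeled examples. Run it on the mixture $(\epsilon q+\gamma p_0)/(\epsilon+\gamma)$ with $\beta=\epsilon\gamma/(4(\epsilon+\gamma))$.

Only the draws from $p_0$ need queries, so the Chernoff bound gives the stated counts. The output $h$ has $q[\mathcal X\setminus h]\le\gamma/4$ and $p_0[h\triangle\mathcal T]\le\epsilon/4$. In particular $p_0[h]\ge1/4$, so $A=A_0\cap h$ satisfies (1). Allow failure probability $\delta/3$ for each of the two learners and for the counts. ∎

### 4.2 The oracle-efficient case

Some computational assumption is unavoidable. If $\mu$ is uniform and $q=\mu_{\mathcal T}$, then Fact 1 places $\mu_A$ within total variation $\epsilon+\gamma$ of $q$. Learning to sample from such a distribution is cryptographically hard for simple classes (De, Diakonikolas and Servedio, 2015). We use two oracles.

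- **(O1)** Given a sample $S$ and a list $U$, return a concept that contains $S$ and misses as many entries of $U$ as possible.
- **(O2)** Given a soft filter $a$, described through finitely many concepts, return a sample from the distribution proportional to $a\mu$.

**Theorem 3.** *Let $b\ge1$ bound $\ln(1/\mu[x])$ over the training points. With the sample size of Theorem 2 and $\mathrm{poly}(b,d,1/\epsilon,1/\gamma,\log(1/\delta))$ oracle calls and concept evaluations, one can compute a soft filter $a$ with the following guarantee. With probability at least $1-\delta$, the model $p\propto a\mu$ has $\mathsf{hall}(p,\mathcal T)\le\epsilon$, and $q[\{x:a(x)=1\}]\ge1-\gamma$.*

*Proof.* We first solve the game of Lemma 1 approximately, for a sample $S$ and a threshold $\theta$. Put $\lambda=(b+\ln(1/\theta))/\theta$. Start with $\alpha$ concentrated on one concept containing $S$. In each round, let

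$$v(x)=\lambda(f_\alpha(x)-\theta),\qquad a(x)=\min\{1,e^{-v(x)}\},\qquad w=(a\mu)[\mathcal X],\qquad p=a\mu/w.$$

Then $a=1$ on $H(\alpha,\theta)\supset S$, so $w\ge e^{-b}$. Separating the points with $f_\alpha>2\theta$ gives

$$\mathbb E_{x\sim p}f_\alpha(x)\le2\theta+e^{-\lambda\theta}/w\le3\theta.\tag{5}$$

Draw a list $U$ of $O((d+\log(1/\delta'))/\theta^2)$ points from $p$. By uniform convergence, with probability $1-\delta'$ it estimates the $p$-mass of every concept to within $\theta$. Let $T$ be the output of (O1).

If $T$ misses less than a fraction $26\theta$ of $U$, stop. In that case $\mathsf{hall}(p,T')\le27\theta$ for all $T'\in V(S)$. Otherwise $p[\mathcal X\setminus T]\ge25\theta$, and we replace $\alpha$ by $(1-1/\lambda)\alpha+\delta_T/\lambda$.

To count the rounds, let $\psi(v)=e^{-v}$ for $v\ge0$ and $\psi(v)=1-v$ for $v<0$. Put $\Psi=\sum_x\mu[x]\psi(v(x))$. Since $v\ge-\lambda\theta$,

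$$e^{-b}\le w\le\Psi\le(1+\lambda\theta)w.$$

An update subtracts $f_\alpha(x)$ from $v(x)$ and adds $1\{x\notin T\}$. Within distance one of $v(x)$, the function $-\psi'$ lies between $a(x)/e$ and $e\,a(x)$. By (5), the change in $\Psi$ is at most

$$w\,(3e\theta-25\theta/e)\le-\theta w\le-\frac{\theta\,\Psi}{1+\lambda\theta}.$$

Initially $\Psi\le1+\lambda\theta$, so there are $O((b+\ln(1/\theta))^2/\theta)$ rounds.

Run this procedure on each pair $(S_j,\theta_j)$ of Lemma 3, with $k=7\lceil1/\epsilon\rceil$, and output $a=\max_ja_j$. Each $\theta_j$ is $\Omega(\epsilon\sqrt\gamma)$, so the number of calls is polynomial. Choose $\delta'$ so that all estimates are correct with probability $1-\delta/2$. As in (4), the hallucination rate is at most $27\sum_j\theta_j\le\epsilon$. Coverage follows from Lemma 3. ∎

### 4.3 The prompted case

Let $\mathcal X=\mathcal Z\times\mathcal Y$ be a countable set of prompt–answer pairs, and write $A_z=\{y:(z,y)\in A\}$. A *decoder* $G$ assigns to each prompt $z$ and set $B\subset\mathcal Y$ a measure $G(z,B)$ on $B$ of total mass at most one. Any missing mass is abstention. The decoder is known to the learner but is otherwise arbitrary. For example, it may choose the accepted answer with the highest reward. Define

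$$\mathsf{hall}_G(A,\mathcal T)=\mathbb E_z\,G(z,A_z)[\mathcal Y\setminus\mathcal T_z],$$

where $z$ follows the unknown prompt marginal of $q$.

A *conditioning decoder* samples from a base model $\mu[\,\cdot\mid z]$ conditioned on $B$, and abstains only if $B$ has mass zero. If the base model supports all demonstrations, it abstains with probability at most $\mathsf{coll}(A,q)$.

**Theorem 4.** *Let $1\le d<\infty$ and $\epsilon,\gamma\in(0,1/2]$. For every decoder $G$ there is a randomized learner such that, for all $\mathcal T\in\mathcal C$ and all faithful $q$,*

$$\mathbb E\,\mathsf{hall}_G(A,\mathcal T)\le\epsilon\qquad\text{and}\qquad\mathbb E\,\mathsf{coll}(A,q)\le\gamma.$$

*It uses $O(D_{\lceil1/\epsilon\rceil}\log(1/\gamma)/\gamma)$ samples in general, and $O(D_{\lceil1/\epsilon\rceil}/\gamma)$ samples for conditioning decoders.*

By Theorem 1 and Markov's inequality, the second bound is optimal for small $\epsilon$ and $\gamma$, already with a single prompt. The proof needs two more lemmas.

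**Lemma 6.** *Let $V\subset2^{\mathcal X}$ be non-empty and compact. For each $H\subset\mathcal X$, let $\nu_H$ be a measure on $H$ of mass at most one. There is a finitely supported distribution $\Lambda$ over filters $H(\alpha,\theta)$, with each $\alpha$ a distribution on $V$, such that*

$$\mathbb E_{H\sim\Lambda}\,\nu_H[\mathcal X\setminus T]\le2\theta\qquad\text{for all }T\in V.$$

*Proof.* The function $g_\alpha(T)=\nu_{H(\alpha,\theta)}[\mathcal X\setminus T]$ is continuous on $V$. Since $f_\alpha<\theta$ on $H(\alpha,\theta)$, we have $\int g_\alpha\,d\alpha\le\theta$.

Suppose the lemma fails. Then the convex hull of the functions $g_\alpha$ is disjoint from the open convex set $\{g\in C(V):\max g<2\theta\}$. By the Hahn–Banach and Riesz theorems, a non-zero signed measure separates the two sets. It is bounded above on the open set, so it is non-negative. After normalization it is a distribution $\alpha^*$ with $\int g_\alpha\,d\alpha^*\ge2\theta$ for all $\alpha$. Taking $\alpha=\alpha^*$ gives a contradiction. ∎

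The second lemma is a standard symmetrization bound. Sample points are counted with multiplicity.

**Lemma 7.** *Let $\mathsf{VC}(\mathcal H)\le D$ with $D\geq 1$, let $E\subset\mathcal X$, and let $S,S'$ be independent samples of size $m$ from $q$. Then*

$$\mathbb E\max_{h\in\mathcal H}\Big(|S'\cap(E\setminus h)|-2|S\cap(E\setminus h)|\Big)\le cD\ln\big(e+mq[E]/D\big).$$

*Proof.* Fix the two samples and swap their $i$-th points with probability $1/2$, independently for each $i$. This preserves their joint law. For fixed $h$, each pair contributes $0$, or $-1$, or a uniform choice from $\{1,-2\}$. Since $\frac12(\frac32+\frac49)\le1$, the total $\xi_h$ satisfies $\mathbb E(3/2)^{\xi_h}\le1$.

If $N$ of the $2m$ points lie in $E$, Sauer's lemma leaves at most $(e(1+N/D))^D$ distinct variables $\xi_h$. So the expected maximum over the swaps is at most $D\log_{3/2}(e(1+N/D))$. Apply Jensen's inequality with $\mathbb EN=2mq[E]$. ∎

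*Proof of Theorem 4.* Let $k=4\lceil1/\epsilon\rceil$, $\theta=1/k$ and $D=D_k$. Draw a sample $S$ of size $m$, and $m-1$ further examples with prompts $z_1,\dots,z_{m-1}$.

For each prompt $z$, let $\pi$ be the empirical distribution of $(z_1,\dots,z_{m-1},z)$. Apply Lemma 6 to $V(S)$ and the measures

$$\nu_H[(z',y)]=\pi[z']\,G(z',H_{z'})[y].$$

Choose the resulting $\Lambda$ as a function of $(S,\pi)$ only. Draw $H\sim\Lambda$ and set $A_z=H_z$.

For the analysis, append an independent test pair $(z_m,y_m)\sim q$ to the $m-1$ examples, and call the result $S'$. Let $H$ be the filter drawn for $z_m$. The law of $(S,S',H)$ is invariant under permutations of $S'$. Since $\mathcal T\in V(S)$,

$$\mathbb E\,\mathsf{hall}_G(A,\mathcal T)=\mathbb E\,\nu_H[\mathcal X\setminus\mathcal T]\le2\theta\le\epsilon/2.\tag{6}$$

Let $r(x)=\Pr[x\notin A]$. For any fixed $E\subset\mathcal X$, the same symmetry gives

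$$\sum_{x\in E}q[x]r(x)=\frac1m\,\mathbb E|S'\cap(E\setminus H)|.$$

By Lemma 2, the last count is at most $2|S'\cap(E\setminus h)|$ for some $h\in\mathcal C^{\cap k}$ containing $S$. Lemma 7 now yields

$$\sum_{x\in E}q[x]r(x)\le\frac{cD}m\ln\big(e+mq[E]/D\big).\tag{7}$$

Taking $E=\mathcal X$ proves the general bound.

For a conditioning decoder, run the learner twice independently, and output the union of the two filters $A$ and $A'$. Conditioning on a union gives

$$\mathsf{hall}_G(A\cup A',\mathcal T)\le\mathsf{hall}_G(A,\mathcal T)+\mathsf{hall}_G(A',\mathcal T).$$

By (6), the expected hallucination rate is at most $\epsilon$.

For $t\in(0,1)$, apply (7) to $E=\{r>t\}$ and put $s=mq[E]/D$. We get $ts\le c\ln(e+s)$, and hence $s\le ct^{-3/2}$. The expected collapse rate is therefore

$$\sum_xq[x]r(x)^2=\int_0^12t\,q[r>t]\,dt\le\frac{cD}m\int_0^1t^{-1/2}\,dt=O(D/m).$$

This proves the second bound. ∎

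## 5 Conclusion and Discussion

Positive examples suffice to control both hallucination and mode collapse, for every base model and demonstrator, exactly when the concept class has finite VC-dimension. The sequence $\mathsf{VC}(\mathcal C^{\cap k})$ determines the whole trade-off up to universal constants. The optimal learner votes among the consistent concepts, with weights chosen at the equilibrium of a game against the filtered model.

The characterization concerns coverage rather than entropy or out-of-sample mass. It is tight for each class but worst-case over base models, and a particular base model may be easier. Our guarantees with prompts hold in expectation, and we do not know whether arbitrary decoders need the factor $\log(1/\gamma)$. It also remains to find rich classes and base models for which both oracles run in polynomial time.

## A Unfaithful Demonstrators

Suppose now that $\mathsf{hall}(q,\mathcal T)\le\eta$ for a known $\eta$. This also covers a misspecified class: it is enough that the true facts contain some concept of $q$-mass at least $1-\eta$.

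**Theorem 5.** *Let $1\le d<\infty$ and $\epsilon,\gamma\in(0,1/2]$. For every decoder, $O(d\log(1/(\epsilon\gamma))/(\epsilon\gamma))$ samples suffice for*

$$\mathbb E\,\mathsf{hall}_G(A,\mathcal T)\le\epsilon\qquad\text{and}\qquad\mathbb E\,\mathsf{coll}(A,q)\le\gamma+O(\eta/\epsilon).$$

*Conversely, let $0<\eta\le\gamma\le1/3$. For some class of VC-dimension one and some base model, expected rates at most $\epsilon$ and $\gamma$ require $\epsilon\gamma\ge\eta/12$, whatever the sample size.*

*Proof.* Use a single run of the learner in Theorem 4. Replace $V(S)$ by the compact set $V$ of concepts that miss at most $t=2\eta m+\log_2(2/\epsilon)$ points of $S$. If $V$ is empty, output $A=\emptyset$.

The number $N$ of points of $S$ outside $\mathcal T$ satisfies $\mathbb E\,2^N\le e^{\eta m}$. By Markov's inequality, $\Pr[\mathcal T\notin V]\le\epsilon/2$. The bound (6) holds conditionally on any $S$ with $\mathcal T\in V$, so the expected hallucination rate is at most $\epsilon$.

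By Lemma 2, $|S'\setminus H|\le2k\max_{T\in V}|S'\setminus T|$ whenever $V$ is non-empty. Apply Lemma 7 to $\mathcal C\cup\{\mathcal X\}$, for which the maximum is non-negative. The samples with $V\neq\emptyset$ then contribute at most

$$\frac{2k}m\big(2t+cd\ln(e+m/d)\big)$$

to the expected collapse rate. To control the remaining samples, increase $t$ by $\log_2(1/\gamma)$. The bounds above remain valid, and now $\Pr[V=\emptyset]\le\gamma/2$. For the stated sample size, the total is at most $\gamma+8k\eta$.

For the converse, let $N=\lceil2\gamma/\eta\rceil\le3\gamma/\eta$, and let $\mu$ be uniform on $\mathcal X=\{x_0,\dots,x_N\}$. The concepts are $T_i=\mathcal X\setminus\{x_i\}$ for $1\le i\le N$. Let $q$ give mass $\eta$ to each of $x_1,\dots,x_N$, and the rest to $x_0$. This one demonstrator is admissible for every $T_i$.

Expected collapse at most $\gamma$ forces $\mathbb E|A\setminus\{x_0\}|\ge N/2$. Hence

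$$N\epsilon\ge\sum_{i=1}^N\mathbb E\,\mathsf{hall}(\mu_A,T_i)\ge\frac{N/2}{N+1}\ge\frac14.$$

It follows that $\epsilon\ge1/(4N)\ge\eta/(12\gamma)$. ∎
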